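\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HS}[1]{\|#1\|_{S_2}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Optimal Learning Rates for Conditional Mean Embeddings\\ from Slowly Mixing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rates of Li, Meunier, Mollenhauer and Gretton for the ridge estimate of a conditional mean embedding (CME) assume independent observations. We replace independence by strong mixing at an arbitrary polynomial rate $k^{-b}$, $b>0$. Let $p$, $\alpha$ and $\beta$ be the eigenvalue, embedding and smoothness exponents. When the noise is a martingale difference, as it is along a Markov trajectory, the same estimator has squared $\gamma$-norm error of order $n^{-(\beta-\gamma)/\max\{\beta+p,\,\alpha+\alpha/b\}}$, with no logarithmic factor. This rate is minimax for every $\gamma>0$. The rate for independent data therefore survives exactly when $b(\beta+p-\alpha)\ge\alpha$, which permits long-range dependence. In $L_2$ the minimax rate can be faster if $\beta<\alpha$; we determine it and give an estimator that attains it. We also determine the minimax exponent for every $\gamma>0$ without the martingale assumption. The main tool is a dimension-free lower bound on the empirical covariance operator of a strongly mixing sequence.
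\end{abstract}

\section{Introduction}
Many learning problems ask for the conditional expectations $\E[f(Y)\mid X=x]$ of a whole class of functions $f$. If the class is a reproducing kernel Hilbert space (RKHS) $\cH_Y$ with feature map $\phi_Y$, all of them are inner products with the conditional mean embedding
\[F_*(x)=\E[\phi_Y(Y)\mid X=x]\]
\cite{song,park}. In dynamical systems and reinforcement learning, $Y$ is the state that follows $X$, and the data often come from a single trajectory.

The sharp theory of CME estimation was developed for independent data. Building on \cite{fs}, Li et al.\ \cite[Theorem 2]{li} proved that ridge regression has squared $\gamma$-norm error of order $n^{-(\beta-\gamma)/(\beta+p)}$ if $\beta+p>\alpha$, and $n^{-(\beta-\gamma)/\alpha}$ up to logarithms otherwise. Here $p$ describes the eigenvalue decay, $\alpha$ an embedding into $L_\infty$, and $\beta$ the smoothness of $F_*$. Later work covers unbounded targets and general spectral algorithms \cite{zhang,li2,meunier}, again for independent data. Removing independence raises two problems.

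The first is to obtain upper bounds that lose no more than is necessary. Earlier results fall into three groups.
\begin{enumerate}\itemsep0pt
\item Bernstein inequalities for dependent sequences replace $n$ by an effective sample size \cite{hang,bz}. Under polynomial mixing this costs a power of $n$.
\item Sun and Lin \cite{sunlin} obtain nearly optimal rates under sufficiently fast strong mixing. Their outputs are scalar and their targets well-specified, with $\beta+p\ge2$ in the $L_2$ result. Recent work treats Markov trajectories \cite{kach1,kach2}, and \cite{kach2} recovers the independent-data exponent for well-specified targets under contraction conditions on the chain.
\item For the square loss, dependence can be confined to a burn-in time \cite{zt,ztpm}, and independent-data rates can persist under long-range dependence \cite{deb}. These results concern empirical risk minimization in $L_2$, and require dependence conditions more restrictive than strong mixing.
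\end{enumerate}
The second problem is to know how much dependence can be tolerated. We are not aware of a lower bound describing how the mixing rate interacts with $p$, $\alpha$, $\beta$ and $\gamma$, even for scalar outputs.

This paper addresses both problems for mixing coefficients of order $k^{-b}$. Theorem~\ref{th:ridge} gives \textbf{rates for the unmodified ridge estimator for every $b>0$}, including misspecified targets and infinite-dimensional $\cH_Y$. With martingale noise and $\beta+p>\alpha+\alpha/b$, the conclusion of \cite[Theorem 2]{li} holds unchanged. Theorem~\ref{th:avg} gives \textbf{a faster $L_2$ rate for rough targets}, using an average of clipped ridge estimates. Theorem~\ref{th:lower} gives \textbf{matching lower bounds}. For absolutely regular data with martingale noise, these results determine the minimax rate up to constants over the whole parameter range of \cite{li}.

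\section{Background}
Let $E_X,E_Y$ be second countable locally compact Hausdorff spaces. We observe the terms $1,\dots,n$ of a strictly stationary sequence $(X_i,Y_i)_{i\in\mathbb Z}$ in $E_X\times E_Y$. The law of $X_0$ is $\pi$, and $F_*$ is the CME of $Y_0$ given $X_0$. The kernels $k_X,k_Y$ are measurable and bounded by $\kappa_X^2,\kappa_Y^2$, and their RKHSs $\cH_X,\cH_Y$ are separable. We write $S_1$ and $S_2$ for the trace and Hilbert--Schmidt classes, $u\otimes v$ for the operator $\langle v,\cdot\rangle u$, and
\[\phi_i=\phi_X(X_i),\qquad \epsilon_i=\phi_Y(Y_i)-F_*(X_i).\]

\textbf{Covariance Operators, Ridge Estimator:} Put $C=\E[\phi_0\otimes\phi_0]$, $\hat C=n^{-1}\sum_{i=1}^n\phi_i\otimes\phi_i$, $C_\lambda=C+\lambda I$ and $\hat C_\lambda=\hat C+\lambda I$. The vector-valued RKHS $\cG$ consists of the maps $G\phi_X(\cdot)$ with $G\in S_2(\cH_X,\cH_Y)$. Let $\hat G_s$ minimize
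\begin{equation}\label{eq:ridge}
J_s(G)=\sum_{i=1}^s\|\phi_Y(Y_i)-G\phi_i\|^2+n\lambda\HS{G}^2 .
\end{equation}
The estimator studied in \cite{li} is $\hat F_\lambda=\hat G_n\phi_X(\cdot)$.

\textbf{Interpolation Spaces:} Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $C$, with eigenfunctions $e_i$ orthonormal in $L_2(\pi)$. For $\theta>0$, the space $[\cG]^\theta$ of \cite{li} consists of the $\pi$-equivalence classes $F=\sum_i a_ie_i$, $a_i\in\cH_Y$, such that
\[\|F\|_\theta^2=\sum_i\mu_i^{-\theta}\|a_i\|^2<\infty .\]
We set $\|F\|_\theta=\infty$ outside this space, and write $\|\cdot\|_0$ for the norm of $L_2(\pi;\cH_Y)$. The same notation is used for scalar functions.

\textbf{Mixing Coefficients:} Consider the past $(X_i,Y_i)_{i\le0}$ and the future $(X_i,Y_i)_{i\ge k}$. The strong mixing coefficient $\mix(k)$ is the supremum of $|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|$ over past events $U$ and future events $V$. The absolute regularity coefficient $\mix^+(k)\ge\mix(k)$ is the total variation distance between the joint law of past and future and the product of their laws. These are usually called the $\alpha$- and $\beta$-mixing coefficients. Both are invariant under time reversal.

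\textbf{Assumptions:} We use the following conditions, with $0<p<1$, $p\le\alpha\le1$, $0<\beta\le2$, $b>0$ and $A\ge1$:
\begin{align}
&\mu_i\le c_2i^{-1/p}\quad\text{for all }i,\tag{EVD}\\
&\textstyle\sum_i\mu_i^\alpha e_i(x)^2\le A^2\quad\text{for $\pi$-almost all }x,\tag{EMB}\\
&\|C_\lambda^{-1/2}\phi_X(x)\|^2\le A^2\lambda^{-\alpha}\quad\text{for $0<\lambda\le1$ and $\pi$-almost all }x,\tag{LEV}\\
&\|F_*\|_\beta\le B,\tag{SRC}\\
&\mix(k)\le c_3k^{-b}\quad\text{for all }k\ge1,\tag{MIX}\\
&\mix^+(k)\le c_3k^{-b}\quad\text{for all }k\ge1,\tag{MIX+}\\
&\E[\epsilon_i\mid\cF_i]=0,\quad\text{where }\cF_i=\sigma\big(X_i,(X_j,Y_j)_{j<i}\big).\tag{SEQ}
\end{align}
(EVD), (EMB) and (SRC) are the assumptions of \cite{li}, with (EMB) in the equivalent form of \cite[Theorem 9]{fs}. (EMB) implies (LEV) \cite[Lemma 13]{fs}. (SEQ) holds for independent data, and for every stationary Markov chain with $Y_i=X_{i+1}$.

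Below, $K$ and $c$ are positive constants that may change from line to line. They depend only on the exponents, the constants in the assumptions and those implicit in $\Theta(\cdot)$; in lower bounds they may also depend on the kernels. The meaning of ``sufficiently large $n$'' may further depend on the confidence level.

\section{Approximation of the Covariance Operator under Mixing}
The analysis of \cite{li} uses independence to compare $\hat C_\lambda$ with $C_\lambda$. Only a lower bound is needed, and our first result counts the directions in which it fails.

\begin{theo}\label{th:cov}
Assume (LEV), let $0<\lambda\le1$ and put $L=A^2\lambda^{-\alpha}$. For every $n\ge1$ there is an orthogonal projection $P$, determined by $X_1,\dots,X_n$, such that
\[C_\lambda^{-1/2}\hat C_\lambda C_\lambda^{-1/2}\succeq\tfrac1{16}(I-P)\]
and, with $K$ depending only on $b$ and $c_3$,
\[\E\sqrt{\rank P}\le KL^{1+b}n^{-b}\ \text{ under (MIX)},\qquad \E\rank P\le KL^{1+b}n^{-b}\ \text{ under (MIX+)}.\]
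In particular, under (MIX), $\hat C_\lambda\succeq C_\lambda/16$ with probability at least $1-KL^{1+b}n^{-b}$.
\end{theo}

\begin{rem}
The required sample size is of order $L^{1+1/b}$. Under (MIX+), coupling with independent blocks \cite{yu} gives this order up to logarithms, and matrix Bernstein inequalities are known under geometric absolute regularity \cite{bmy}. Theorem~\ref{th:cov} needs no coupling and has no logarithm. Its proof uses dyadic induction, a familiar device for dependent sums \cite{pu}: a direction missed by one half of the sample is usually covered by the other half.
\end{rem}

\section{Learning Rate for CME}
The rates are governed by three exponents $\rho_0\le\rho\le\rho'$:
\begin{align*}
\rho&=\max\Big\{\beta+p,\ \alpha+\frac\alpha b\Big\},\\
\rho'&=\max\Big\{\beta+p+\frac{\alpha-p}b,\ \frac{\alpha+\max\{\alpha,\beta\}}2\Big(1+\frac1b\Big)\Big\},\\
\rho_0&=\max\Big\{\beta+p,\ \min\{\alpha,\beta+p\}+\frac{\min\{\alpha,\beta\}}b\Big\}.
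\end{align*}

\begin{theo}\label{th:ridge}
Assume (EVD), (LEV), (SRC) and (MIX), and let $0\le\gamma\le1$ with $\gamma<\beta$.
\begin{enumerate}
\item Assume (SEQ) and let $\lambda=\Theta(n^{-1/\rho})$. For each $\delta\in(0,1)$ there is a constant $K_\delta$ such that, for sufficiently large $n$, with probability at least $1-\delta$,
\[\|\hat F_\lambda-F_*\|_\gamma^2\le K_\delta\,n^{-\frac{\beta-\gamma}\rho}.\]
\item If in addition (EMB) holds and $\beta+p>\alpha+\alpha/b$, then for each $\tau\ge1$ and sufficiently large $n$, with probability at least $1-4e^{-\tau}$,
\[\|\hat F_\lambda-F_*\|_\gamma^2\le\tau^2K\,n^{-\frac{\beta-\gamma}{\beta+p}} .\]
\item Without (SEQ), part 1 holds with $\rho'$ in place of $\rho$ if $b\ne1$. If $b=1$, it holds with $\rho'$ and an extra factor $\log n$.
\end{enumerate}
\end{theo}

Independent data satisfy (MIX) for every $b$, so part 2 contains the case $\beta+p>\alpha$ of \cite[Theorem 2]{li}. The exponent in the other case of that theorem is the limit of part 1 as $b\to\infty$.

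For rough targets the $L_2$ rate can be improved by using the boundedness of $F_*$. Let $\Pi$ be the metric projection of $\cH_Y$ onto its ball of radius $\kappa_Y$, and define
\[\bar F_\lambda(x)=\frac1{|I_n|}\sum_{s\in I_n}\Pi\big(\hat G_s\phi_X(x)\big),\qquad I_n=\{\lceil n/2\rceil,\dots,n\}.\]

\begin{theo}\label{th:avg}
Assume (EVD), (LEV), (SRC), (MIX+) and (SEQ) with $\beta\le\alpha$, and let $\lambda=\Theta(n^{-1/\rho_0})$. For sufficiently large $n$,
\[\E\|\bar F_\lambda-F_*\|_0^2\le Kn^{-\beta/\rho_0}.\]
\end{theo}

We have $\rho_0<\rho$ exactly when $\beta<\alpha$ and $\beta+p<\alpha+\alpha/b$.

\begin{rem}
Treating the martingale noise separately from a lower bound on the design follows \cite{simchowitz,zt}. Averaged sequential ridge predictions, and their usefulness for rough targets, come from online learning \cite{vovk,zk,jgr}. What is new in Theorem~\ref{th:avg} is the sharp cost of passing from prediction along the observed path to the error under $\pi$.
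\end{rem}

\section{Lower Bound}
One input kernel shows that all three exponents are optimal. Let $E_X$ be the closed ball of radius $\sqrt2$ in $\ell_2$, which is compact and metrizable in the weak topology, and let $k_X(x,x')=1+\langle x,x'\rangle$. The output kernel is arbitrary, provided that $\phi_Y$ is not constant.

\begin{theo}\label{th:lower}
Let $0<p<\alpha\le1$, $0<\beta\le2$, $0\le\gamma\le1$, $\gamma<\beta$, $b,c_3>0$ and $B\ge2\kappa_Y$. Let $c_2$ and $A$ be large enough in terms of $p,\alpha,\beta$. There is $c>0$ such that, for all sufficiently large $n$ and every learning method $\hat F$, some stationary sequence satisfying (EVD), (EMB), (SRC) and (MIX+) has
\begin{equation}\label{eq:lower}
\mathbb P\Big(\|\hat F-F_*\|_\gamma^2\ge c\,n^{-\frac{\beta-\gamma}\varrho}\Big)\ge\frac18 .
\end{equation}
This holds in each of the following cases.
\begin{enumerate}\itemsep0pt
\item $\varrho=\rho_0$, with a sequence that satisfies (SEQ).
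\item $\varrho=\rho$, with a sequence that satisfies (SEQ), provided that $\gamma>0$, or $\beta\ge\alpha$, or $\hat F$ takes values in $\cG$.
\item $\varrho=\rho'$, under the same proviso, when (SEQ) is not imposed.
\end{enumerate}
\end{theo}

Under (SEQ) and (MIX+), the minimax rate in probability is therefore $n^{-(\beta-\gamma)/\rho}$ for $\gamma>0$ and $n^{-\beta/\rho_0}$ for $\gamma=0$. When $\rho_0<\rho$, every estimator with values in $\cG$ is polynomially suboptimal in $L_2$. Without (SEQ), for $\gamma>0$ and $\alpha>p$, no finite $b$ preserves the exponent $(\beta-\gamma)/(\beta+p)$.

\begin{rem}
Theorem~\ref{th:lower} concerns the worst case allowed by the assumptions, and not every pair $(k_X,\pi)$. For $\beta<\alpha$, parts 2 and 3 use that $\pi$ is unknown, and that an estimate with finite $\gamma$-norm error, $\gamma>0$, must lie in $[\cG]^\gamma$. Part 1 uses one fixed marginal.
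\end{rem}

The same arguments apply to standard kernels. Let $\pi$ be uniform on the $d$-dimensional torus and let $k_X(x,x')=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-r}\cos\langle j,x-x'\rangle$ with $r>d/2$. Then $[\cG]^\theta$ is the $\cH_Y$-valued Sobolev space $H^{r\theta}$.

\begin{cor}\label{cor:sob}
Let $0<s\le2r$, $0\le t\le r$, $t<s$ and $B\ge2\kappa_Y$. Over sequences with uniform marginal, $\|F_*\|_{H^s}\le B$, (MIX+) and (SEQ), the minimax rate in probability for the squared $H^t$ error is
\[n^{-2(s-t)/\max\{2s+d,\ d+\min\{d,2s\}/b\}}.\]
It equals $n^{-2(s-t)/(2s+d)}$ if and only if $b\ge\min\{1,d/(2s)\}$.
\end{cor}

For $s\ge d/2$, the mixing coefficients thus need not be summable.

\section{Conclusion}
The ridge estimate of the CME retains its independent-data rate down to an explicit mixing exponent, and remains minimax for $\gamma>0$ below it. In $L_2$, clipping and averaging give the optimal rate for rough targets. Two cases are not settled here. One is the $L_2$ rate for $\beta<\alpha$ when (SEQ) is dropped or (MIX+) is weakened to (MIX). The other is the logarithm at $b=1$ in part 3 of Theorem~\ref{th:ridge}.

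\appendix
\section{Proof of Theorem \ref{th:cov}}
Throughout the appendices, $h_i=C_\lambda^{-1/2}\phi_i$, $L=A^2\lambda^{-\alpha}\ge1$, and $\E_j$ is conditional expectation given $(X_i,Y_i)_{i\le j}$. Lemmas~\ref{l:cond}--\ref{l:pin} are collected in Appendix~\ref{app:aux}.

\paragraph{Sketch of Proof.} Put $\Sigma=\E[h_0\otimes h_0]$ and $\xi_i=\Sigma-h_i\otimes h_i$. Then $\tr\Sigma\le L$, $-LI\preceq\xi_i\preceq\Sigma\preceq I$, and
\[C_\lambda^{-1/2}\hat C_\lambda C_\lambda^{-1/2}=I-\frac1n\sum_{i=1}^n\xi_i .\]
We follow the part of the spectrum of this average that lies above $3/4$. Let $\nu=1$ under (MIX) and $\nu=2$ under (MIX+), and define
\[\varphi(m)=\E\Big\|\Big(\frac1m\sum_{i=1}^m\xi_i-\frac34I\Big)_+\Big\|_{S_2}^\nu .\]
We show that doubling $m$ contracts $\varphi$, up to a mixing error.

\begin{lma}\label{l:det}
Let $\Delta_1,\Delta_2\preceq I$ be compact and self-adjoint, and let $\Delta=(\Delta_1+\Delta_2)/2$. Put $D_j=(\Delta_j-\frac34I)_+$ and $D=(\Delta-\frac34I)_+$. Then
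\[\HS D^2\le\tr(DD_1\Delta_2)+\tr(DD_2\Delta_1).\]
\end{lma}
\begin{proof}
The operators $D,D_1,D_2$ have finite rank. Let $v$ be a unit vector with $\Delta v=(\frac34+s)v$, $s>0$. Since $\Delta_j\preceq\frac34I+D_j$, we have $2s\le\langle v,D_1v\rangle+\langle v,D_2v\rangle$. Moreover $\Delta_2v=((\frac32+2s)I-\Delta_1)v$, and the operator on the right commutes with $D_1$ and dominates $I/2$. Hence $\langle v,D_1\Delta_2v\rangle\ge\frac12\langle v,D_1v\rangle$. The same holds with the indices exchanged, so $s\le\langle v,(D_1\Delta_2+D_2\Delta_1)v\rangle$. Multiply by $s$ and sum over an orthonormal eigenbasis of the range of $D$.
\end{proof}

\begin{lma}\label{l:rec}
Let $J=\lceil4^{b+4}L\rceil$. For every integer $T\ge1$,
\[\varphi(2JT)\le2^{-b-1}\varphi(JT)+20c_3LT^{-b}.\]
\end{lma}
\begin{proof}
Put $m=JT$, $\eta=L/J\le4^{-b-4}$ and $\varepsilon=8c_3LT^{-b}$. Let $\Delta_1$ and $\Delta_2$ be the averages of $\xi_i$ over $-m<i\le0$ and $0<i\le m$, and use the notation of Lemma~\ref{l:det}. The operators $D,D_1,D_2$ have norm at most $1/4$. Write $\Delta_2=M_2+R_2$, where
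\[R_2=\frac1m\sum_{i=T+1}^m\E_{i-T}\xi_i,\qquad M_2=\frac1m\sum_{i=1}^T\xi_i+\frac1m\sum_{i=T+1}^m\zeta_i,\qquad\zeta_i=\xi_i-\E_{i-T}\xi_i .\]
Lemma~\ref{l:cond} gives $\E\|R_2\|_{S_{2/\nu}}\le\varepsilon$.

The first sum in $M_2$ contributes at most $(TL/m)\HS{D_1}=\eta\HS{D_1}$ to $\HS{D_1M_2}$. Split the second sum into residue classes modulo $T$. Since $D_1$ is known at time $0$, the terms $D_1\zeta_i$ in each class are martingale differences. Also,
\[\E_0\HS{D_1\zeta_i}^2\le\E_0\HS{D_1h_i\otimes h_i}^2\le L\,\E_0\|D_1h_i\|^2=L\tr\big(D_1^2(\Sigma-\E_0\xi_i)\big).\]
Cauchy--Schwarz over the $T$ classes now gives
\[\E_0\Big\|\frac1m\sum_{i=T+1}^mD_1\zeta_i\Big\|_{S_2}^2\le\frac T{m^2}\sum_{i=T+1}^m\E_0\HS{D_1\zeta_i}^2\le\eta\big(\HS{D_1}^2+|\tr(D_1^2\E_0R_2)|\big).\]
Thus $\E_0\HS{D_1M_2}^2\le4\eta(\HS{D_1}^2+|\tr(D_1^2\E_0R_2)|)$. For $\nu=2$, bound the trace by $\|\E_0R_2\|_{S_1}$. For $\nu=1$, bound it by $\HS{D_1}\HS{\E_0R_2}$ and take square roots. In both cases Jensen's inequality yields
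\begin{equation}\label{eq:DM}
\E\HS{D_1M_2}^\nu\le2\sqrt\eta\,(\varphi(m)+\varepsilon).
\end{equation}
Reversing time gives a decomposition $\Delta_1=M_1+R_1$ with the same bounds on $R_1$ and $D_2M_1$.

By Lemma~\ref{l:det},
\[\HS D^2\le\HS D\big(\HS{D_1M_2}+\HS{D_2M_1}\big)+|\tr(DD_1R_2)|+|\tr(DD_2R_1)| .\]
For $\nu=1$, use $|\tr(DD_iR_j)|\le\HS D\HS{R_j}$ and divide by $\HS D$. For $\nu=2$, use $|\tr(DD_iR_j)|\le\|R_j\|_{S_1}/16$ and $xy\le(x^2+y^2)/2$. Either way,
\[\HS D^\nu\le2\HS{D_1M_2}^\nu+2\HS{D_2M_1}^\nu+\|R_1\|_{S_{2/\nu}}+\|R_2\|_{S_{2/\nu}} .\]
By \eqref{eq:DM}, $\varphi(2m)\le8\sqrt\eta\,(\varphi(m)+\varepsilon)+2\varepsilon$. The claim follows from $8\sqrt\eta\le2^{-b-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
Every average of the $\xi_i$ is dominated by $\Sigma$, so the min--max principle gives $\varphi(J)\le(\tr\Sigma^2)^{\nu/2}\le L$. By Lemma~\ref{l:rec}, the numbers $u_k=2^{kb}\varphi(J2^k)$ satisfy $u_{k+1}\le u_k/2+20\cdot2^bc_3L$. Hence $u_k\le KL$ for all $k$.

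If $n\ge J$, choose $m=J2^k\in(n/2,n]$. Let $\Delta=m^{-1}\sum_{i=1}^m\xi_i$, and let $P$ be its spectral projection on $(7/8,1]$. Then
\[C_\lambda^{-1/2}\hat C_\lambda C_\lambda^{-1/2}\succeq\tfrac12(I-\Delta)\succeq\tfrac1{16}(I-P),\qquad\E(\rank P)^{\nu/2}\le8^\nu\varphi(m)\le KL(L/n)^b .\]
If $n<J$, let $P$ be the spectral projection of $\Sigma$ on $(1/2,1]$. Then $C_\lambda^{-1/2}\hat C_\lambda C_\lambda^{-1/2}\succeq I-\Sigma\succeq\frac12(I-P)$ and $\rank P\le2L\le KL(L/n)^b$.
\end{proof}

\section{Proof of Theorem \ref{th:ridge}}
\paragraph{Sketch of Proof.} Let $G_\lambda=\E[\phi_Y(Y_0)\otimes\phi_0]C_\lambda^{-1}$, $F_\lambda=G_\lambda\phi_X(\cdot)$ and $R_\lambda=F_*-F_\lambda$. The bias $R_\lambda$ is the same as for independent data. Theorem~\ref{th:cov} reduces the variance term $\hat F_\lambda-F_\lambda$ to the two averages
\[\Xi=\frac1n\sum_{i=1}^n\epsilon_i\otimes h_i,\qquad\|R_\lambda\|_n^2=\frac1n\sum_{i=1}^n\|R_\lambda(X_i)\|^2 .\]

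\subsection{Bounding the Bias}
We use Lemmas 1 and 5 of \cite{li}, which involve only the law of one pair. For $0<\lambda\le1$ and $0\le\gamma\le\beta$, they state that
\begin{equation}\label{eq:bias}
\|R_\lambda\|_\gamma^2\le B^2\lambda^{\beta-\gamma},\qquad\text{and under (EMB)}\qquad\|R_\lambda\|_{L_\infty}^2\le(\kappa_Y+AB)^2\lambda^{\beta-\alpha}.
\end{equation}
If $F_*=\sum_ia_ie_i$, then $F_\lambda=\sum_i\frac{\mu_i}{\mu_i+\lambda}a_ie_i$. Since $(\sqrt{\mu_i}e_i)$ is orthonormal in $\cH_X$,
\begin{align}
\lambda^2\HS{G_\lambda C_\lambda^{-1/2}}^2&=\sum_i\frac{\lambda^2\mu_i}{(\mu_i+\lambda)^3}\|a_i\|^2\le\|R_\lambda\|_0^2\le B^2\lambda^\beta,\label{eq:bias2}\\
\|R_\lambda\|_0^2+\lambda\HS{G_\lambda}^2&=\sum_i\frac\lambda{\mu_i+\lambda}\|a_i\|^2\le B^2\lambda^\beta\qquad\text{if }\beta\le1.\label{eq:bias3}
\end{align}

\subsection{Bounding the Variance}
\begin{lma}\label{l:var}
If $\hat C_\lambda\succeq C_\lambda/(16t)$ for some $t\ge1$, then
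\[\|\hat F_\lambda-F_*\|_\gamma^2\le Kt^2\lambda^{-\gamma}\big(\lambda^\beta+\|R_\lambda\|_n^2+\HS\Xi^2\big).\]
\end{lma}
\begin{proof}
The normal equations for \eqref{eq:ridge} give
\[(\hat G_n-G_\lambda)\hat C_\lambda=\Xi C_\lambda^{1/2}+\frac1n\sum_{i=1}^nR_\lambda(X_i)\otimes\phi_i-\lambda G_\lambda .\]
Multiply on the right by $\hat C_\lambda^{-1}C_\lambda^{1/2}$ and use $\|\hat C_\lambda^{-1/2}C_\lambda^{1/2}\|^2\le16t$. For the middle term, apply Bessel's inequality
\begin{equation}\label{eq:bessel}
\Big\|\sum_iv_i\otimes u_i\Big\|_{S_2}^2\le\sum_i\|v_i\|^2\qquad\text{whenever }\sum_iu_i\otimes u_i\preceq I
\end{equation}
with $u_i=n^{-1/2}\hat C_\lambda^{-1/2}\phi_i$. Together with \eqref{eq:bias2}, this gives
\[\HS{(\hat G_n-G_\lambda)C_\lambda^{1/2}}\le16t\HS\Xi+4\sqrt t\,\|R_\lambda\|_n+16tB\lambda^{\beta/2}.\]
Since $\mu^{1-\gamma}\le\lambda^{-\gamma}(\mu+\lambda)$, we have $\|G\phi_X(\cdot)\|_\gamma^2\le\lambda^{-\gamma}\HS{GC_\lambda^{1/2}}^2$ for every $G$. Combining these bounds with \eqref{eq:bias} proves the lemma.
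\end{proof}

\subsection{The CME Learning Rate}
Let $1\le t\le1/\lambda$. We have $\hat C_\lambda\succeq\hat C_{t\lambda}/t$ and $C_{t\lambda}\succeq C_\lambda$. Theorem~\ref{th:cov}, applied at $t\lambda$, shows that the hypothesis of Lemma~\ref{l:var} fails with probability at most
\begin{equation}\label{eq:fail}
Kt^{-\alpha(1+b)}\big(n\lambda^{\alpha+\alpha/b}\big)^{-b}.
\end{equation}

\emph{Part 1.} Here $n\lambda^{\alpha+\alpha/b}\ge c$, so \eqref{eq:fail} is at most $\delta/2$ for a constant $t$ depending on $\delta$. By stationarity, $\E\|R_\lambda\|_n^2\le B^2\lambda^\beta$. Under (SEQ) the terms of $\Xi$ are orthogonal and $\E[\|\epsilon_i\|^2\mid\cF_i]\le\kappa_Y^2$. Lemma~\ref{l:logdet} therefore gives $\E\HS\Xi^2\le K\lambda^{-p}/n\le K\lambda^\beta$. Markov's inequality and Lemma~\ref{l:var} bound the error by $K_\delta\lambda^{\beta-\gamma}$.

\emph{Part 2.} Now $n/L^{1+1/b}\to\infty$, so \eqref{eq:fail} tends to zero with $t=1$. Choose integers $T$ with $LT^{-b}\to0$ and $TL/n\to0$. If $0\le W\le L$ and $\int W\,d\pi\le1$, Lemma~\ref{l:avg} gives
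\[\E\Big|\frac1n\sum_{i=1}^nW(X_i)-\int W\,d\pi\Big|\le8c_3LT^{-b}+\sqrt{2TL/n}\to0 .\]
By \eqref{eq:bias} and Lemma~\ref{l:logdet}, this applies to $\|R_\lambda\|^2/(K_0\lambda^\beta)$ and to $\lambda^p\|C_\lambda^{-1/2}\phi_X\|^2/K_0$ for a suitable constant $K_0$. For large $n$, with probability at least $1-2e^{-\tau}$, we thus have
\[\hat C_\lambda\succeq C_\lambda/16,\qquad\|R_\lambda\|_n^2\le2K_0\lambda^\beta,\qquad\sum_{i=1}^n\|h_i\|^2\le v:=2K_0n\lambda^{-p}.\]
The martingale differences $d_i=\epsilon_i\otimes h_i\,\mathbf 1\{\sum_{j=1}^i\|h_j\|^2\le v\}$ satisfy Lemma~\ref{l:pin} with $M=2\kappa_Y\sqrt v$ and $V=\kappa_Y^2v$. Hence $\HS{\sum_id_i}\le3\tau\kappa_Y\sqrt v$ with probability at least $1-2e^{-\tau}$. On the intersection of the two events, $n\Xi=\sum_id_i$ and $\HS\Xi^2\le K\tau^2\lambda^{-p}/n$. Lemma~\ref{l:var} gives the claim.

\emph{Part 3.} Only the bound on $\Xi$ in part 1 used (SEQ). Apply Lemma~\ref{l:avg} to the centered variables $\epsilon_i\otimes h_i$, with $M^2=4\kappa_Y^2L$ and $\sigma^2=K\lambda^{-p}$. If $b>1$, let $T\to\infty$ and split the series at $k=\lambda^{-(\alpha-p)/b}$. If $b\le1$, take $T=\lceil n^{1/(1+b)}\rceil$. The result is
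\[(\E\HS\Xi)^2\le K\begin{cases}\lambda^{-p-(\alpha-p)/b}\,n^{-1},&b>1,\\ \lambda^{-\alpha}n^{-1}\log n,&b=1,\\ \lambda^{-\alpha}n^{-2b/(1+b)},&b<1.\end{cases}\]
For $\lambda=\Theta(n^{-1/\rho'})$ this is at most $K\lambda^\beta$, multiplied by $\log n$ if $b=1$. Since $\rho'\ge\alpha+\alpha/b$, the rest of part 1 applies.\qed

\section{Proof of Theorem \ref{th:avg}}
\paragraph{Sketch of Proof.} The error of $\hat G_s$ under $\pi$ is close to its error at $X_{s+T}$. If $X_{s+T}$ has small leverage, the latter is controlled by one-step prediction errors. Theorem~\ref{th:cov} bounds the mass of the points with large leverage. Define
\[V_t=n\lambda I+\sum_{i=1}^t\phi_i\otimes\phi_i,\quad w_t=\langle\phi_t,V_{t-1}^{-1}\phi_t\rangle,\quad g_t=F_*(X_t)-\hat G_{t-1}\phi_t,\quad z_t=\frac{\|g_t\|^2+\kappa_Y^2w_t}{1+w_t}.\]
All are $\cF_t$-measurable. Times $t>n$ occur only in the analysis. For an integer $1\le T\le n/8$, let
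\[\mathcal A_s=\{x:\langle\phi_X(x),V_s^{-1}\phi_X(x)\rangle\le2/T\}.\]

\begin{lma}\label{l:seq}
We have $\sum_{t=1}^{2n}\E z_t\le K(n\lambda^\beta+\lambda^{-p})$. Moreover, for $t\ge s$,
\[\E\HS{(\hat G_t-\hat G_s)V_s^{1/2}}^2\le2\sum_{i=s+1}^t\E z_i .\]
\end{lma}
\begin{proof}
Completing the square gives
\[J_t(\hat G_{t-1}+H)=\min J_{t-1}+\HS{HV_{t-1}^{1/2}}^2+\|\epsilon_t+g_t-H\phi_t\|^2 .\]
Minimizing over $H$ gives the recursive least-squares identities (compare \cite{zk})
\begin{equation}\label{eq:rls}
\hat G_t-\hat G_{t-1}=\frac{(\epsilon_t+g_t)\otimes V_{t-1}^{-1}\phi_t}{1+w_t},\qquad\min J_t-\min J_{t-1}=\frac{\|\epsilon_t+g_t\|^2}{1+w_t}.
\end{equation}
Sum the second identity, use $\min J_{2n}\le J_{2n}(G_\lambda)$ and take expectations. By (SEQ) and \eqref{eq:bias3},
\[\sum_{t=1}^{2n}\E\frac{\|g_t\|^2}{1+w_t}\le2nB^2\lambda^\beta+\kappa_Y^2\sum_{t=1}^{2n}\E\frac{w_t}{1+w_t}.\]
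Since $\sum_t\frac{w_t}{1+w_t}\le\sum_t\log(1+w_t)=\log\det(V_{2n}/(n\lambda))$, Lemma~\ref{l:logdet} proves the first claim.

For $i>s$, put $u_i=V_s^{1/2}V_{i-1}^{-1}\phi_i/\sqrt{1+w_i}$. Then $\|u_i\|^2\le w_i/(1+w_i)$. The Sherman--Morrison formula gives $u_i\otimes u_i=V_s^{1/2}(V_{i-1}^{-1}-V_i^{-1})V_s^{1/2}$, so $\sum_{i>s}u_i\otimes u_i\preceq I$. By \eqref{eq:rls},
\[(\hat G_t-\hat G_s)V_s^{1/2}=\sum_{i=s+1}^t\frac{\epsilon_i\otimes u_i}{\sqrt{1+w_i}}+\sum_{i=s+1}^t\frac{g_i\otimes u_i}{\sqrt{1+w_i}} .\]
Bound the first sum by martingale orthogonality and the second by \eqref{eq:bessel}.
\end{proof}

\begin{lma}\label{l:lev}
For $s\in I_n$, we have $\E\pi(\mathcal A_s^c)\le K(T^{-b}+T\lambda^{-p}/n)$. If $T\le n/(512L)$, then $\E\pi(\mathcal A_s^c)\le KT^{-b}$.
\end{lma}
\begin{proof}
Let $k=\lfloor n/4\rfloor$ and $N=\lfloor n/(8T)\rfloor\ge n/(16T)$. For $0\le u<T$, define
\[\Gamma_u=\sum_{j=1}^N\phi_{k+jT+u}\otimes\phi_{k+jT+u},\qquad W_u=V_k/T+\Gamma_u .\]
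All indices are at most $n/2$, so $\sum_uW_u\preceq V_s$. For positive invertible $W$, let $\mathcal B(W)$ be the set of $x$ with $\langle\phi_X(x),W^{-1}\phi_X(x)\rangle>1$. Its complement is the set where $\phi_X(x)\otimes\phi_X(x)\preceq W$. If $x\notin\mathcal B(W_u)$ for at least $T/2$ values of $u$, summing these inequalities shows that $x\in\mathcal A_s$. Hence
\begin{equation}\label{eq:half}
\pi(\mathcal A_s^c)\le\frac2T\sum_u\pi(\mathcal B(W_u)).
\end{equation}

Fix $u$, and put $t_j=k+jT+u$ and $W^{(j)}=W_u-\phi_{t_j}\otimes\phi_{t_j}$. This operator depends only on times at distance at least $T$ from $t_j$. The joint law of $(X_{t_j},W^{(j)})$ is within $3\mix^+(T)$ of the product law in total variation. To see this, separate the earlier times from the rest, separate $X_{t_j}$ from the later times, and then rejoin the earlier and later times. Since $W^{(j)}\preceq W_u$,
\[\E\pi(\mathcal B(W_u))\le\E\pi(\mathcal B(W^{(j)}))\le\mathbb P\big(X_{t_j}\in\mathcal B(W^{(j)})\big)+3c_3T^{-b}.\]
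By Sherman--Morrison, the event on the right is $\langle\phi_{t_j},W_u^{-1}\phi_{t_j}\rangle>1/2$. Let $Z$ be the number of $j$ for which it occurs. Averaging over $j$ gives
\begin{equation}\label{eq:count}
\E\pi(\mathcal B(W_u))\le16T\,\E Z/n+3c_3T^{-b}.
\end{equation}
Since $W_u\succeq N\lambda I+\Gamma_u$, we have $Z\le2\tr(\Gamma_u(\Gamma_u+N\lambda I)^{-1})\le2\log\det(I+\Gamma_u/(N\lambda))$. Lemma~\ref{l:logdet} gives $\E Z\le K\lambda^{-p}$, and the first claim follows.

Now let $T\le n/(512L)$, so that $k\ge64LT$. Take $P$ from Theorem~\ref{th:cov} for the first $k$ observations. Then $\tilde W=C_\lambda^{-1/2}W_uC_\lambda^{-1/2}\succeq4L(I-P)$. The operator $\Omega=\tilde W^{-1}-(\tilde W+4LP)^{-1}$ satisfies $0\preceq\Omega\preceq\tilde W^{-1}$ and $\rank\Omega\le\rank P$. Since $\tilde W+4LP\succeq4LI$, each index counted by $Z$ has $\langle h_{t_j},\Omega h_{t_j}\rangle>1/4$. Therefore
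\[Z/4\le\sum_{j=1}^N\langle h_{t_j},\Omega h_{t_j}\rangle\le\tr(\tilde W^{1/2}\Omega\tilde W^{1/2})\le\rank P .\]
Thus $T\,\E Z/n\le K(TL/n)(L/n)^b\le KT^{-b}$. Insert this in \eqref{eq:count} and \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
Let $\ell_s(x)=\|\Pi(\hat G_s\phi_X(x))-F_*(x)\|^2\le4\kappa_Y^2$ and $t=s+T$. By (MIX+),
\[\E\int\ell_s\,d\pi\le\E[\ell_s(X_t)\mathbf 1_{\mathcal A_s}(X_t)]+4\kappa_Y^2\big(\E\pi(\mathcal A_s^c)+c_3T^{-b}\big).\]
If $X_t\in\mathcal A_s$, then $w_t\le2$. As $\Pi$ does not increase the distance to $F_*(X_t)$, on this event
\[\ell_s(X_t)\le2\|g_t\|^2+2\|(\hat G_{t-1}-\hat G_s)\phi_t\|^2\le6z_t+\frac4T\HS{(\hat G_{t-1}-\hat G_s)V_s^{1/2}}^2 .\]
By Lemma~\ref{l:seq}, the expectations of the right side sum over $s\in I_n$ to at most $14\sum_{t\le2n}\E z_t$. Convexity then gives
\[\E\|\bar F_\lambda-F_*\|_0^2\le K\Big(\lambda^\beta+\frac{\lambda^{-p}}n+T^{-b}+\max_{s\in I_n}\E\pi(\mathcal A_s^c)\Big).\]
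Apply Lemma~\ref{l:lev} with $T=\lceil(n\lambda^p)^{1/(1+b)}\rceil$ and with $T=\lfloor n/(512L)\rfloor$. For large $n$ we obtain
\[\E\|\bar F_\lambda-F_*\|_0^2\le K\Big(\lambda^\beta+\frac{\lambda^{-p}}n+\min\big\{(n\lambda^p)^{-b/(1+b)},\,(n\lambda^\alpha)^{-b}\big\}\Big).\]
If the second choice of $T$ is zero, the corresponding bound holds because the loss is bounded. The right side is at most $K\lambda^\beta$ when $n\ge c\lambda^{-\beta-p}$ and $n\ge c\lambda^{-\min\{\alpha,\beta+p\}-\beta/b}$. Both conditions hold for $\lambda=\Theta(n^{-1/\rho_0})$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}
The hard sequences visit a small set rarely and stay there for a long time. Chains with long holding times are standard examples of polynomial mixing \cite{dmr}. As in \cite{li}, the outputs take two values. Choose $y_\pm$ with $\phi_Y(y_+)\ne\phi_Y(y_-)$ and write $\phi_Y(y_\pm)=v_0\pm v$. If $Y=y_\pm$ with conditional probabilities $(1\pm f(X))/2$, then $F_*=v_0+fv$. In all our constructions $\|1\|_\beta=1$, so (SRC) holds whenever $\|f\|_\beta\le1$.

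\begin{lma}\label{l:sticky}
Let $\Lambda$ be a probability measure and let $\Lambda(Q)\le q$, $q>0$. There is $T\ge1$ with $1/T\le Kq^{1/b}$ such that the following chain has invariant law $\Lambda$ and satisfies (MIX+). At each step, with probability $1/T$, draw the state afresh from $\Lambda$. Otherwise keep it if it lies in $Q$, and draw it from $\Lambda(\cdot\mid Q^c)$ if it does not. For $Q'\subseteq Q$, the expected number of draws in $Q'$ at times $1,\dots,n$, counting the initial state, is at most $K\Lambda(Q')(1+nq^{1/b})$.
\end{lma}
\begin{proof}
Let $c_4=c_3/(2\sup_{u>0}u^be^{-u})$ and $T=\max\{1,(c_4/q)^{1/b}\}$. If $T=1$, the states are independent. Otherwise let $R$ be the transition kernel of the second type of step. It preserves $\Lambda$ and satisfies $R^2=R$, so the $k$-step kernel is $(1-\theta^k)\Lambda+\theta^kR$ with $\theta=1-1/T$. By the Markov property,
\[\mix^+(k)=\theta^k\int\|R(x,\cdot)-\Lambda\|_{\rm TV}\,d\Lambda(x)\le2qe^{-k/T}\le c_3k^{-b}.\]
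The expected number of draws in $Q'$ is $\Lambda(Q')(1+(n-1)/T)$.
\end{proof}

We call this the chain held on $Q$. If it generates the inputs, and the outputs are drawn independently given the inputs, then the pairs satisfy (SEQ) and have the same coefficients $\mix^+(k)$.

Say that $(k_X,\pi)$ is \emph{localized with exponent $\alpha$} if $\|1\|_\beta=1$ and the following holds for all small $\lambda$. There are $\lceil\lambda^{-p}\rceil$ disjoint sets $Q_j$ with $\pi(Q_j)\le K\lambda^\alpha$, and functions $\psi_j$ with $|\psi_j|\le\mathbf 1_{Q_j}$, such that
\begin{equation}\label{eq:loc}
c\lambda^{\alpha-\theta}\sum_ja_j^2\le\Big\|\sum_ja_j\psi_j\Big\|_\theta^2\le K\lambda^{\alpha-\theta}\sum_ja_j^2\qquad\text{for all real $a_j$ and }\theta\in\{\gamma,\beta\}.
\end{equation}

\begin{lma}\label{l:assouad}
Let $(k_X,\pi)$ be localized with exponent $\alpha\in[p,\beta+p]$. Then \eqref{eq:lower} holds, over sequences with marginal $\pi$ that satisfy (SRC) and (MIX+), for each of the following values of $\varrho$:
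\[\text{(a) }\beta+p,\qquad\text{(b) }\alpha+\frac{\min\{\alpha,\beta\}}b,\qquad\text{(c) }\beta+p+\frac{\alpha-p}b,\qquad\text{(d) }\frac{\alpha+\beta}2\Big(1+\frac1b\Big)\text{ if }\beta\ge\alpha .\]
In (a) and (b) the sequences satisfy (SEQ).
\end{lma}
\begin{proof}
Let $\lambda=(\varepsilon/n)^{1/\varrho}$ for a small constant $\varepsilon>0$. Given $u\in[(\alpha-\beta)_+,p]$, put
\[m=\lceil\lambda^{-u}\rceil,\qquad a=c_0\lambda^{(\beta+u-\alpha)/2},\qquad f_\omega=a\sum_{j=1}^m\omega_j\psi_j\quad(\omega\in\{\pm1\}^m),\]
and $F_\omega=v_0+f_\omega v$. For a small constant $c_0$, we have $|f_\omega|\le1/2$ and, by \eqref{eq:loc},
\[\|f_\omega\|_\beta\le1,\qquad\|F_\omega-F_{\omega'}\|_\gamma^2\ge c\lambda^{\beta-\gamma}d_H(\omega,\omega')/m,\]
where $d_H$ is the Hamming distance.

Suppose that changing any one coordinate $\omega_j$ changes the law of the sample by at most $1/2$ in total variation. Let $\hat\omega$ minimize $\|\hat F-F_\omega\|_\gamma$, so that $\|\hat F-F_\omega\|_\gamma\ge\frac12\|F_{\hat\omega}-F_\omega\|_\gamma$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} gives an $\omega$ under which $\E d_H(\hat\omega,\omega)\ge m/4$. Then $d_H(\hat\omega,\omega)\ge m/8$ with probability at least $1/8$, which proves \eqref{eq:lower}.

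It remains to check the total variation bound. Changing $\omega_j$ affects only the outputs at inputs in $Q_j$. For one such output the Kullback--Leibler divergence is at most $a\log\frac{1+a}{1-a}\le4a^2$.

(a) Take $u=p$ and independent pairs. The divergence is at most $4na^2\pi(Q_j)\le Kn\lambda^{\beta+p}$.

(b) Take $u=(\alpha-\beta)_+$. Generate the inputs by the chain with law $\pi$ held on $\bigcup_{j\le m}Q_j$, with $q=K\lambda^{\min\{\alpha,\beta\}}$, and draw the outputs independently given the inputs. The total variation distance is at most the probability of visiting $Q_j$, hence at most $K\lambda^\alpha(1+nq^{1/b})$.

In (c) and (d), use a chain $(X_i,U_i)$ with law $\pi\otimes\mathrm{Unif}[-1,1]$, and set $Y_i=y_+$ exactly when $U_i\le f_\omega(X_i)$. The pairs are functions of this chain, so they satisfy (MIX+).

(c) Take $u=p$ and hold the chain on $\bigcup_{j\le m}Q_j\times[-1,1]$, with $q=K\lambda^{\alpha-p}$. Condition on the inputs and the times of the draws, whose law does not depend on $\omega$. Each draw then supplies one independent output. The divergence is at most $Ka^2\pi(Q_j)(1+nq^{1/b})\le K\lambda^{\beta+p}(1+nq^{1/b})$.

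(d) Take $u=0$ and hold the chain on $\{(x,z):|z|\le a|\psi_1(x)|\}$, with $q=K\lambda^{(\alpha+\beta)/2}$. The two samples coincide unless this set is visited. Their total variation distance is at most $Kq(1+nq^{1/b})$.

Each of the four bounds is at most $K\varepsilon+o(1)$. Choose $\varepsilon$ small, and use Pinsker's inequality in (a) and (c).
\end{proof}

We now specialize to $k_X(x,x')=1+\langle x,x'\rangle$. The space $\cG$ consists of affine maps. If $\pi$ is symmetric with second moment operator $M$, then $C=1\oplus M$. The next construction penalizes linear prediction at rare inputs; a related separation between linear and nonlinear predictors appears in \cite{vz}.

\begin{lma}\label{l:four}
If $\gamma>0$ or $\hat F$ takes values in $\cG$, the conclusion of Theorem~\ref{th:lower} holds with $\varrho=\alpha+\alpha/b$ and (SEQ).
\end{lma}
\begin{proof}
Let $\lambda=(\varepsilon/n)^{1/\varrho}$ and $q=\lambda^\alpha$, with $n$ so large that $q\le1/4$. In $\mathbb R^2\subset\ell_2$, for $\omega=\pm1$, put
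\[x_1=\sqrt\lambda\,(1,0),\quad x_2=\sqrt\lambda\,(0,1),\quad z_\omega=\sqrt{\lambda/q}\,(\omega,-1),\quad\theta_\omega=\tfrac13\lambda^{(\beta-1)/2}(1,\omega).\]
Let $\pi_\omega$ be the symmetric law giving masses $1-2q$, $q$, $q$ to $\{\pm x_1\}$, $\{\pm x_2\}$, $\{\pm z_\omega\}$. Its second moment matrix
\[M_\omega=\lambda\begin{pmatrix}2-2q&-\omega\\-\omega&1+q\end{pmatrix}\]
has eigenvalues in $[\lambda/4,3\lambda]$. Thus (EVD) holds for $c_2\ge1$ and large $n$. On the support $|x|^2\le2\lambda^{1-\alpha}$, so the sum in (EMB) is $1+\langle x,M_\omega^{\alpha-1}x\rangle\le9$. The function $f_\omega=\langle\theta_\omega,\cdot\rangle$ vanishes at $z_\omega$ and is bounded by $1/3$ on the support. Also $\|f_\omega\|_\beta^2=\langle\theta_\omega,M_\omega^{1-\beta}\theta_\omega\rangle\le8/9$.

Generate the inputs by the chain with law $\pi_\omega$ held on $\{\pm x_2,\pm z_\omega\}$, and draw the outputs independently given the inputs. For small $\varepsilon$ and large $n$, all inputs equal $\pm x_1$ with probability at least $1/2$. The two laws of the sample agree on this event.

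Fix such a sample, and suppose that the error of $\hat F$ is finite for both values of $\omega$. If $\gamma>0$, then $\hat F$ agrees with an affine map on each support. Both supports contain $\pm x_1,\pm x_2$, so this is the same map $x\mapsto u+Hx$ on $\mathbb R^2$. If $\hat F\in\cG$, that is automatic. The squared error under $\pi_\omega$ is then at least
\[\HS{(H-v\otimes\theta_\omega)M_\omega^{(1-\gamma)/2}}^2\ge\tfrac14\lambda^{1-\gamma}\HS{H-v\otimes\theta_\omega}^2 .\]
Since $|\theta_1-\theta_{-1}|=\frac23\lambda^{(\beta-1)/2}$, one of the two squared errors is at least $\|v\|^2\lambda^{\beta-\gamma}/36$. This remains true if an error is infinite. For some fixed $\omega$, it therefore happens with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\alpha'=\min\{\alpha,\beta+p\}>p$ and $Z=\sum_ii^{-\alpha'/p}$. Let $x_i$ be $i^{-(1-\alpha')/(2p)}$ times the $i$th unit vector of $\ell_2$, and let $\pi$ be symmetric with mass $i^{-\alpha'/p}/Z$ on $Q_i=\{\pm x_i\}$. The eigenvalues of $C$ are $1$ and $i^{-1/p}/Z$, with eigenfunctions proportional to $1$ and $\psi_i=\mathbf 1_{\{x_i\}}-\mathbf 1_{\{-x_i\}}$. Hence (EVD) holds with $c_2=2^{1/p}$ and (EMB) with $A^2=1+Z$. The indices $\lceil\lambda^{-p}\rceil<i\le2\lceil\lambda^{-p}\rceil$ have masses of order $\lambda^{\alpha'}$ and eigenvalues of order $\lambda$. Thus $(k_X,\pi)$ is localized with exponent $\alpha'$.

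Cases (a) and (b) of Lemma~\ref{l:assouad} prove part 1. Part 2 follows from part 1 if $\beta\ge\alpha$, and from (a) and Lemma~\ref{l:four} otherwise. For part 3, note that $\rho'$ is the largest of $\alpha+\alpha/b$ and the expressions in (c) and (d). The first is covered by part 2. Expression (c) can exceed it only if $\alpha<\beta+p$, and expression (d) only if $\alpha<\beta$. In both cases $\alpha'=\alpha$, and Lemma~\ref{l:assouad} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sob}]
Put $\alpha=p=d/(2r)$, $\beta=s/r$ and $\gamma=t/r$. The eigenvalues $(1+|j|^2)^{-r}$ satisfy (EVD). By translation invariance, $\|C_\lambda^{-1/2}\phi_X(x)\|^2$ is constant in $x$, so Lemma~\ref{l:logdet} gives (LEV). The claimed rate is $n^{-(\beta-\gamma)/\rho_0}$.

For $\beta\ge\alpha$ the upper bound is Theorem~\ref{th:ridge}. Otherwise, project $\bar F_\lambda$ onto the known eigenfunctions with $\mu_i>\lambda$. The squared $\gamma$-norm error is at most $\lambda^{-\gamma}\|\bar F_\lambda-F_*\|_0^2+B^2\lambda^{\beta-\gamma}$, and Theorem~\ref{th:avg} applies.

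For the lower bound, take rescaled translates $\psi_j$ of a fixed smooth bump, supported in disjoint cubes of side $h\asymp\lambda^{1/(2r)}$. For every integer $k\ge0$, disjointness gives $\|\sum a_j\psi_j\|_{H^k}^2\asymp h^{d-2k}\sum a_j^2$. Sobolev norms are log-convex in their order. This extends the upper estimate to every real order $x\ge0$. Applied to orders $x<k<k+1$, it also extends the lower estimate. Hence \eqref{eq:loc} holds, and cases (a) and (b) of Lemma~\ref{l:assouad} complete the proof.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
The first inequality below is a form of the covariance inequality of \cite{dp}.

\begin{lma}\label{l:cond}
Let $V$ be a function of $(X_k,Y_k)$, $k\ge1$. If $V$ takes values in a separable Hilbert space and $\|V\|\le M$, then $\E\|\E_0V-\E V\|\le8M\mix(k)$. If $\|V\|_{S_1}\le M$, then $\E\|\E_0V-\E V\|_{S_1}\le2M\mix^+(k)$.
\end{lma}
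\begin{proof}
Two sign variables, one measurable in the past and one in the future, have covariance at most $4\mix(k)$. Grothendieck's inequality states that replacing signs by vectors in the unit ball of a real Hilbert space increases the supremum of a bilinear form by a factor less than $2$. Hence $\E\langle U,V-\E V\rangle\le8M\mix(k)$ for past-measurable $U$ with $\|U\|\le1$, first for simple variables and then by approximation. Take $U$ to be the direction of $\E_0V-\E V$. For the second claim, integrate $V$ against the difference between the conditional and unconditional laws of $(X_k,Y_k)$.
\end{proof}

\begin{lma}\label{l:avg}
Let $\eta_i=\eta(X_i,Y_i)$ be centered and Hilbert-valued, with $\|\eta_i\|\le M$ and $\E\|\eta_i\|^2\le\sigma^2$. Under (MIX), for every integer $T\ge1$,
\[\E\Big\|\frac1n\sum_{i=1}^n\eta_i\Big\|\le8c_3MT^{-b}+\Big(\frac{\sigma^2}n+\frac2n\sum_{k=1}^{T-1}\min\{\sigma^2,32c_3M^2k^{-b}\}\Big)^{1/2}.\]
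\end{lma}
\begin{proof}
Write $\eta_i=\E_{i-T}\eta_i+\zeta_i$. Lemma~\ref{l:cond} bounds the first part. We have $\|\zeta_i\|\le2M$, $\E\|\zeta_i\|^2\le\sigma^2$, and $\E\langle\zeta_0,\zeta_k\rangle=0$ for $k\ge T$. For $1\le k<T$, Lemma~\ref{l:cond} gives
\[|\E\langle\zeta_0,\zeta_k\rangle|=|\E\langle\zeta_0,\E_0\eta_k-\E_{k-T}\eta_k\rangle|\le32c_3M^2k^{-b},\]
and Cauchy--Schwarz gives the bound $\sigma^2$. Expand $\E\|\sum_i\zeta_i\|^2$.
\end{proof}

\begin{lma}\label{l:logdet}
Under (EVD), $\E\|h_0\|^2\le K\lambda^{-p}$. If $\Gamma$ is the sum of $\phi_i\otimes\phi_i$ over a fixed set of at most $2N$ indices, then $\E\log\det(I+\Gamma/(N\lambda))\le K\lambda^{-p}$.
\end{lma}
\begin{proof}
The first quantity is $\sum_i\mu_i/(\mu_i+\lambda)$. For the second, use Hadamard's inequality in an eigenbasis of $C$, followed by Jensen's inequality. Both quantities are at most
\[\sum_i\log(1+2\mu_i/\lambda)\le(2c_2/\lambda)^p\int_0^\infty\log(1+x^{-1/p})\,dx .\]
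The integral is finite because $p<1$.
\end{proof}

The last result is the Bernstein form of \cite[Theorem 3.4]{pinelis}.

\begin{lma}\label{l:pin}
Let $d_1,\dots,d_n$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\|d_i\|\le M$ and their conditional second moments sum to at most $V$. Then for all $u>0$,
\[\mathbb P\Big(\Big\|\sum_{i=1}^nd_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2V+2Mu/3}\Big).\]
\end{lma}

\end{document}
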